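\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\A{\mathcal{A}}\def\B{\mathcal{B}}\def\C{\mathcal{C}}\def\D{\mathcal{D}}
\def\F{\mathcal{F}}\def\K{\mathcal{K}}\def\M{\mathcal{M}}\def\V{\mathcal{V}}
\def\W{\mathcal{W}}\def\cR{\mathcal{R}}\def\cE{\mathcal{E}}\def\O{\mathcal{O}}
\def\w{\mathbf{w}}\def\x{\mathbf{x}}\def\u{\mathbf{u}}\def\b{\mathbf{b}}\def\y{\mathbf{y}}
\def\dist{\mathrm{dist}}\def\proj{\mathrm{Proj}}\def\Acc{\mathrm{Acc}}

\title{The Limits of Output Perturbation with H\"older Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
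Output perturbation trains a model without noise and randomizes only the release. For convex losses with $\alpha$-H\"older continuous gradients, Wang, Lei, Ying and Zhang showed that it achieves $(\epsilon,\delta)$-differential privacy (DP) with excess risk about $\kappa^{1/2}$, where $\kappa=\sqrt{d\log(1/\delta)}/(n\epsilon)$. The optimal cost of privacy is $\kappa$. We determine how much of this gap can be closed when the final randomization is arbitrary and the number of gradient queries is unlimited. For private algorithms that use the losses only within distance $\tau\in[0,1]$ of the span of their gradients, and for $d\gtrsim\log(1/\delta)$, the minimax excess risk is, up to absolute constants,
\[
\frac1{\sqrt n}+\min\Big\{1,\ \frac{d\log(1/\delta)}{n\epsilon},\ \kappa^{\frac{1+\alpha}{2+\alpha}},\ \frac{\kappa}{\tau}\Big\}.
\]
Thus, in high dimension, no data-dependent noise added after SGD beats isotropic Gaussian noise, and the H\"older exponent governs accuracy as well as running time. A polynomial gap persists for every optimizer that treats the coordinates symmetrically, such as Adam, for which we prove a lower bound with exponent $\frac{2+2\alpha}{3+2\alpha}$. Finally, on an unbounded domain we show that noise calibrated to the global sensitivity has the exact exponent $\frac{2+2\alpha}{4+3\alpha+\alpha^2}$, which never exceeds $0.523$.
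\end{abstract}

\section{Introduction}

A differentially private (DP) model can be trained in two broad ways. One may randomize the training itself, as noisy stochastic gradient descent (SGD) does, or one may train without noise and randomize only what is released. The second way, output perturbation \cite{CMS}, leaves the optimizer untouched and is therefore also called bolt-on privacy \cite{Wu}. Its known accuracy guarantees, however, are polynomially weaker.

We study this gap in stochastic convex optimization. The learner receives $n$ i.i.d.\ convex losses on $\R^d$ whose subgradients are H\"older continuous with exponent $\alpha\in[0,1]$. Write
\[
\Lambda=\log(1/\delta),\qquad \kappa=\frac{\sqrt{d\Lambda}}{n\epsilon}.
\]
On the unit ball, the optimal excess population risk under $(\epsilon,\delta)$-DP has order $n^{-1/2}+\kappa$ \cite{BST,BFTT,SU}. Wang, Lei, Ying and Zhang \cite{WLYZ} analyzed SGD with output perturbation for all $\alpha$. Up to logarithms, they obtained the rate $\kappa^{1/2}$ on a bounded domain, and the rate $\|\w^*\|^2(\kappa\, n^{\frac{1+\alpha}{3+\alpha}}+n^{-\frac1{3+\alpha}})$ on $\R^d$, where $\w^*$ minimizes the risk. In their work $\alpha$ affects the bounded-domain result only through the number of iterations. For smooth losses, the better rate $\kappa^{2/3}$ is known for the empirical risk \cite{ZZMW,LR}.

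All of these analyses calibrate isotropic noise to a worst-case sensitivity. They leave open whether a better final step would remove the gap. The noise could adapt its size and shape to the trajectory, or the release could be drawn by the exponential mechanism from a model built out of all the observed gradients. The lower bounds of \cite{BST,SU} cannot decide this, since they hold for all algorithms and give only $\kappa$. The work \cite{MN} counts gradient queries, and its restricted model is the opposite one, in which every oracle answer is already private. To our knowledge, no lower bound above the optimal rate was known for convex losses and an arbitrary final randomization.

Our main contribution is such a lower bound, together with matching algorithms. The only restriction is on where the losses are evaluated. The first-order methods of classical complexity theory query in the span of their earlier gradients \cite{Nes}, and without privacy this costs nothing in excess risk. We show that under privacy it replaces $\kappa$ by exactly $\min\{\kappa^{\frac{1+\alpha}{2+\alpha}},d\Lambda/(n\epsilon)\}$, and we find the exact benefit of leaving the span by a distance $\tau$. Coordinate-wise methods such as Adam do leave the span, but we show that they too are polynomially suboptimal. We also find the best rate for sensitivity-calibrated noise on $\R^d$. Table 1 lists the results.

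The key idea is a loss that the optimizer cannot see. Most data points are a penalty for leaving a subspace $V$ that contains all the queries. The final step learns nothing from this penalty, yet it must output a point near $V$. We then show that a point near $V$ which fits the remaining data identifies one of them. Penalties of a related kind appear in \cite{BJLLS,MN}, and tracing arguments for DP go back to \cite{BUV}. For span methods, our tracing step is an identity in linear algebra. For coordinate-wise methods, we arrange Tardos codes \cite{Tar} in a chain, in the manner of Boneh and Shaw \cite{BS}, and then pad and permute as in \cite{BUV,PTU}.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|l|c|}
\hline
\textbf{Reference}&\textbf{Algorithms}&\textbf{Cost of privacy}&\textbf{Bound}\\\hline
\cite{BST,BFTT}&all&$\kappa$&tight\\
\cite{WLYZ}&SGD, output perturbation&$\kappa^{1/2}$&upper\\
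\cite{ZZMW,LR}&output perturbation, $\alpha=1$, empirical risk&$\kappa^{2/3}$&upper\\\hline
Theorems \ref{thm:lower}, \ref{thm:upper}&within $\tau$ of the span, any release&$\min\{\frac{d\Lambda}{n\epsilon},\kappa^{\frac{1+\alpha}{2+\alpha}},\frac\kappa\tau\}$&tight\\
Theorem \ref{thm:sym}&symmetric in the coordinates, any release&$\min\{\frac{d}{n\epsilon},\kappa^{\frac{2+2\alpha}{3+2\alpha}}\}$&lower\\
Theorem \ref{thm:unb}&calibrated noise on $\R^d$, per unit of $\|\w^*\|^2$&$\kappa^{\frac{2+2\alpha}{4+3\alpha+\alpha^2}}$&tight\\\hline
\end{tabular}
\caption{Excess risk beyond the term $n^{-1/2}$, when it is below $1$. Logarithmic factors are omitted in the rows for \cite{WLYZ} and Theorem \ref{thm:sym}.}
\end{table}

\noindent\textbf{Organization of the Paper.} Section \ref{sec:main} defines the classes of algorithms and states the results. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conc} concludes.

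\section{Problem Formulation and Main Results}\label{sec:main}

\subsection{Preliminaries}

Throughout, $0<\epsilon\le1$, $0<\delta\le n^{-2}$, $n$ exceeds an absolute constant, and $q=1+\alpha$. The letters $c,C$ denote positive absolute constants whose values may change. Norms are Euclidean, $\B$ is the unit ball of $\R^d$, and $\w(k)$ is the $k$-th coordinate of $\w$.

\begin{definition}[Loss class]
The class $\F_\alpha$ consists of the convex functions $f:\R^d\to[0,\infty)$, each with a fixed choice of subgradients $\partial f$, such that
\[
f(0)\le1,\qquad\|\partial f(0)\|\le1,\qquad\|\partial f(\w)-\partial f(\w')\|\le\|\w-\w'\|^\alpha\quad\text{for all }\w\ne\w'.
\]
\end{definition}

These are the assumptions of \cite{WLYZ} with all constants set to one. They make $f$ $2$-Lipschitz on $\B$. We identify a data point with its loss, so a dataset is $S=(f_1,\dots,f_n)\in\F_\alpha^n$. A distribution $\D$ on $\F_\alpha$ has risk $\cR(\w)=\E_{f\sim\D}f(\w)$. We take $\D$ finitely supported, only to avoid questions of measurability. As in Algorithm 1 of \cite{WLYZ}, an algorithm $\A$ may output any point of $\R^d$. Its worst-case excess risk is
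\[
\cE(\A)=\sup_{\D}\Big\{\E_{S\sim\D^n,\A}\,\cR(\A(S))-\min_{\u\in\B}\cR(\u)\Big\}.
\]
The hard distributions for $\cE$ below all have a global minimizer in $\B$. Our lower bounds therefore apply to both the bounded and the unbounded domain.

\begin{definition}[Differential privacy]
$\A$ is $(\epsilon,\delta)$-DP if $\P(\A(S)\in E)\le e^\epsilon\P(\A(S')\in E)+\delta$ for every event $E$ and all $S,S'$ that differ in one entry.
\end{definition}

Iterating the definition shows that, if $S$ and $S'$ differ in $N$ entries,
\begin{equation}\label{eq:group}
\P(\A(S)\in E)\le e^{N\epsilon}\,\P(\A(S')\in E)+Ne^{(N-1)\epsilon}\delta .
\end{equation}
If a map changes by at most $\Delta$ when one entry changes, then adding $\mathcal N(0,\sigma^2\mathbf I_d)$ noise with $\sigma=2\Delta\sqrt\Lambda/\epsilon$ makes it $(\epsilon,\delta)$-DP \cite{DR}.

We next formalize where an algorithm looks. Two datasets \emph{agree on} a set $\K$ if, for every $i$, their $i$-th losses have the same values and subgradients at all points of $\K$.

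\begin{definition}[Confinement]\label{def:conf}
Let $S\mapsto\K(S)\subseteq\R^d$ be given. An algorithm $\A$ is \emph{confined to} $\K$ if the laws of $\A(S)$ and $\A(S')$ are within total variation distance $1/2$ whenever $S'$ agrees with $S$ on $\K(S)$.
\end{definition}

Consider any first-order method which, with probability at least $1/2$, queries only points of $\K(S)$. Running it on $S$ and $S'$ with the same coins shows that it is confined to $\K$. It may make any number of queries, choose the samples in any way, and apply any randomized map to its whole transcript. We use two choices of $\K$.

\begin{definition}[$\tau$-confined and symmetric algorithms]\label{def:classes}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A subspace $V$ is \emph{$\tau$-closed} for $f$ if $\partial f(\w)\in V$ for all $\w\in V+\tau\B$. This property is preserved by intersections, so there is a smallest subspace $V_\tau(S)$ that is $\tau$-closed for every loss in $S$. An algorithm is \emph{$\tau$-confined} if it is confined to $V_\tau(S)+\tau\B$.
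\item A permutation matrix $P$ \emph{preserves} $f$ if $f(P\w)=f(\w)$ and $\partial f(P\w)=P\partial f(\w)$ for all $\w$. Let $U(S)$ be the space of vectors fixed by every $P$ that preserves all the losses in $S$. An algorithm is \emph{symmetric} if it is confined to $U(S)$.
\end{enumerate}
\end{definition}

By induction on the queries, a method is $\tau$-confined if each query is within distance $\tau$ of the span of the earlier gradients. Started at the origin and run on $\B$ or $\R^d$, SGD and its momentum, clipped and variance-reduced variants are $0$-confined. So is Algorithm 1 of \cite{WLYZ}. Noise drawn from the span of the observed gradients is also allowed.

Similarly, a method is symmetric if, for every value of its coins, permuting the coordinates of the earlier answers permutes its next query in the same way. This covers AdaGrad, Adam and sign-based methods started at the origin. It does not cover random initialization. Since $U(S)$ is $0$-closed for the losses in $S$, every $0$-confined algorithm is symmetric.

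\subsection{Main Results}

\subsubsection{Algorithms near the Span of the Gradients}

Our first theorem is the lower bound, with the convention $\kappa/0=\infty$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha,\tau\in[0,1]$ and $d\ge576\Lambda$. Every $\tau$-confined $(\epsilon,\delta)$-DP algorithm satisfies
\[
\cE(\A)\ge c\Big(\frac1{\sqrt n}+\min\Big\{1,\ \frac{d\Lambda}{n\epsilon},\ \kappa^{\frac{1+\alpha}{2+\alpha}},\ \frac\kappa\tau\Big\}\Big).
\]
\end{theorem}

The constant output $0$ has $\cE\le1$. The next theorem attains the other three terms, so the bound is tight for all parameters.

\begin{theorem}[Matching algorithms]\label{thm:upper}
For all $d$, $\alpha\in[0,1]$ and $\tau\in(0,1]$ there are $(\epsilon,\delta)$-DP algorithms that are
\begin{enumerate}[label=(\alph*)]
\item $0$-confined, with $\cE\le C(n^{-1/2}+\kappa^{\frac{1+\alpha}{2+\alpha}})$;
\item $\tau$-confined, with $\cE\le C(n^{-1/2}+\kappa/\tau)$;
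\item $0$-confined, with $\cE\le C(n^{-1/2}+d\Lambda/(n\epsilon))$.
\end{enumerate}
The algorithm in (a) is SGD followed by isotropic Gaussian noise. The algorithms in (a) and (b) use $\O(n^{\frac{2-\alpha}{1+\alpha}}+n)$ gradients.
\end{theorem}

\begin{remark}
Let $\tau=0$ and $d\Lambda\ge(n\epsilon)^{2/(3+\alpha)}$, so that $\kappa^{\frac{1+\alpha}{2+\alpha}}\le d\Lambda/(n\epsilon)$. Then Gaussian output perturbation is optimal among all $0$-confined algorithms. The rate in Theorem 10 of \cite{WLYZ} cannot be improved at $\alpha=0$, apart from logarithms. For $\alpha>0$ its exponent improves to $\frac{1+\alpha}{2+\alpha}$, at the same gradient complexity, and no further. Our upper bounds hold in expectation, whereas those of \cite{WLYZ} hold with high probability. The lower bounds in Theorems \ref{thm:lower} and \ref{thm:sym} hold with probability at least $1/4$, so they limit both kinds of guarantee.
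\end{remark}

\begin{remark}
If $n^{-1/2}\le\kappa=o(1)$, then the optimal rate $\O(\kappa)$ requires $\tau=\Omega(1)$. An optimal private algorithm must therefore evaluate the losses at a constant distance from the span of the gradients it has seen, which is comparable to the radius of the domain.
\end{remark}

\begin{remark}
The algorithm in (b) is the localization scheme of \cite{FKT} with a smaller step size. The algorithm in (c) is only information-theoretic, because it inspects the losses on entire subspaces. Its role is to show that the term $d\Lambda/(n\epsilon)$ is needed for the class in Definition \ref{def:classes}. It privately selects a subspace that is closed for most of the losses. Related selection problems for lists of vectors are studied in \cite{SS,KMMST}.
\end{remark}

\subsubsection{Coordinate-wise Optimizers}

The gap is not an artifact of the span condition. It remains as long as the optimizer does not break ties between coordinates that the data treat identically.

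\begin{theorem}[Lower bound for symmetric algorithms]\label{thm:sym}
There is an absolute constant $C_1$ such that, if $C_1\Lambda^2\le d\le1/\delta$, every symmetric $(\epsilon,\delta)$-DP algorithm satisfies
\[
\cE(\A)\ge c\min\Big\{1,\ \frac{d}{n\epsilon\Lambda},\ \Big(\frac{\sqrt d}{n\epsilon}\Big)^{\frac{2+2\alpha}{3+2\alpha}}\Big\}.
\]
\end{theorem}

\begin{remark}
Take $d=n$, $\epsilon=1$, $\delta=n^{-2}$ and ignore logarithms. The optimal risk is $n^{-1/2}$. As $\alpha$ goes from $0$ to $1$, the best risk of $0$-confined algorithms goes from $n^{-1/4}$ to $n^{-1/3}$. The lower bound for symmetric algorithms goes from $n^{-1/3}$ to $n^{-2/5}$. We do not know whether the exponent in Theorem \ref{thm:sym} is tight.
\end{remark}

\subsubsection{Output Perturbation on an Unbounded Domain}

Theorem 9 of \cite{WLYZ} assumes no bound on $\|\w^*\|$, and its guarantee scales with $\|\w^*\|^2$. The corresponding criterion is
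\[
\cE_\infty(\A)=\sup_\D\ \sup_{\u\in\R^d}\frac{\E\,\cR(\A(S))-\cR(\u)}{\max\{1,\|\u\|^2\}}\ \ge\ \cE(\A).
\]
Following Definition 2 of \cite{WLYZ}, call a randomized map $\M$ \emph{$\Delta$-stable} if, with probability at least $3/4$ over its coins, $\|\M(S)-\M(S')\|\le\Delta$ for all $S,S'$ that differ in one entry. No confinement is assumed in the next theorem.

\begin{theorem}[Unbounded domain]\label{thm:unb}
Let $\A(S)=\M(S)+\b$, where $\M$ is $\Delta$-stable and $\b\sim\mathcal N(0,\sigma^2\mathbf I_d)$ is independent of $\M$, with $\sigma\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $\cE_\infty(\A)\le\rho\le2^{-22}$, then $\Delta\ge c\,n^{-1}\rho^{-1-\alpha/2}$.
\item If $\sigma\ge\Delta\sqrt\Lambda/\epsilon$, then
\[
\cE_\infty(\A)\ge c\Big(n^{-1/2}+\min\big\{1,\kappa^{\frac{2+2\alpha}{4+3\alpha+\alpha^2}}\big\}\Big).
\]
An $(\epsilon,\delta)$-DP algorithm of this form attains the bound up to a constant, using $\O(n^{\frac{2-\alpha}{1+\alpha}}+n)$ gradients.
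\end{enumerate}
\end{theorem}

\begin{remark}
The stability bound of \cite[Theorem 7(a)]{WLYZ} for $T$ steps of size $\eta$ contains the term $(T\eta)^{1+\alpha/2}/n$. Part (a), with $\rho\asymp1/(T\eta)$, shows that no equally accurate algorithm has a smaller power. It extends the trade-off between stability and convergence in \cite{CJY} to unbounded gradients. The exponent in (b) equals $1/2$ at both $\alpha=0$ and $\alpha=1$. Its maximum is $2\sqrt2/(4+\sqrt2)<0.523$, attained at $\alpha=\sqrt2-1$. Thus almost all of the gain from smoothness in Theorem \ref{thm:upper}(a) is lost when the norm is unknown and the noise level is fixed.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

We first state the three outside results that the proofs use.

\begin{lemma}[{\cite[Lemma 2.2]{Ball}}]\label{lem:cap}
If $\nu$ is uniform on the unit sphere of $\R^D$, then $\P(\langle\nu,\w\rangle>\theta\|\w\|)\le e^{-D\theta^2/2}$ for every $\w\in\R^D$ and $\theta\in[0,1)$.
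\end{lemma}

\begin{lemma}[{\cite[Theorems 1 and 2]{Tar}}]\label{lem:tardos}
For every integer $t\ge1$ and every $\xi\in(0,1/2)$ there are a length $L\le Ct^2\log(1/\xi)$, a random matrix $X\in\{\pm1\}^{t\times L}$ and a jointly distributed random map $\Acc$ from $\{\pm1\}^L$ to subsets of $[t]$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\y$ is computed from the rows of $X$ other than row $i$ and from independent coins, then $\P(i\in\Acc(\y))\le\xi$.
\item Call $\y$ \emph{feasible} if it agrees with $X$ on every constant column. If $\y$ is computed from $X$ and from independent coins, and is always feasible, then $\P(\Acc(\y)=\emptyset)\le\xi$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{LY}, {\cite[Lemma 21]{WLYZ}}]\label{lem:nonexp}
For $f\in\F_\alpha$ and $0<\eta<1$,
\[
\|\w-\eta\partial f(\w)-\w'+\eta\partial f(\w')\|^2\le\|\w-\w'\|^2+\eta^{2/(1-\alpha)},
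\]
where the last term is $0$ if $\alpha=1$.
\end{lemma}

Our hard instances use two kinds of losses. For $\x\in\B$ and a closed convex set $\C\ni0$, let
\[
\psi_\x(\w)=\frac1q\Big(\frac12-\langle\x,\w\rangle\Big)_+^q,\qquad\varphi_\C(\w)=\frac1{2q}\dist(\w,\C)^q,
\]
with subgradient $0$ wherever the loss is $0$. Clearly $\psi_\x\in\F_\alpha$. Outside $\C$ we have $\partial\varphi_\C(\w)=\frac12\|e\|^{\alpha-1}e$, where $e=\w-\proj_\C\w$ is $1$-Lipschitz in $\w$. So $\varphi_\C\in\F_\alpha$ follows from
\[
\big\|\,\|a\|^{\alpha-1}a-\|b\|^{\alpha-1}b\,\big\|\le2\|a-b\|^\alpha .
\]
This inequality is immediate for collinear $a,b$. That case suffices: for fixed norms, the square of the left side is affine in $\langle a,b\rangle$ and the square of the right side is concave.

The term $n^{-1/2}$ in our lower bounds is the usual statistical one. Let $\C=\{\w:|\w(1)|\le1/2\}$. The losses $\varphi_\C(\w)+(1\pm\w(1))/2$ lie in $\F_\alpha$, being nonnegative by Young's inequality. Give them probabilities $(1\pm\gamma)/2$, in either order, with $\gamma=1/(4\sqrt n)$. Both risks have a global minimizer in $\B$, and an output with the wrong sign of $\w(1)$ has excess risk at least $\gamma/4$. By Pinsker's inequality, the two sample distributions are within total variation distance $1/2$. Hence
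\begin{equation}\label{eq:stat}
\cE(\A)\ge c/\sqrt n\quad\text{for every algorithm }\A.
\end{equation}

\subsection{Proofs of the Lower Bounds for Confined Algorithms}

Theorems \ref{thm:lower} and \ref{thm:sym} both follow from the next lemma. The set $E_j$ should be read as the set of outputs that reveal $\x_j$. Repeating each vector about $\Lambda/\epsilon$ times is an idea from \cite{SU}.

\begin{lemma}\label{lem:trace}
Let $1\le m\le n$ and $r>0$, and let $\C_0\ni0$ be a fixed closed convex set. Consider random vectors $\x_1,\dots,\x_m\in\B$ with average $\bar\x$, a closed convex set $\C\ni0$ determined by them, and random sets $E_1,\dots,E_m\subseteq\R^d$. Let $\A$ be $(\epsilon,\delta)$-DP, and suppose the following.
\begin{enumerate}[label=(\roman*)]
\item Some $\u\in\C\cap\B$ satisfies $\langle\x_j,\u\rangle\ge1/2$ for all $j$.
\item If $\w$ is computed from $(\x_i)_{i\ne j}$ and independent coins, then $\P(\w\in E_j)\le\delta$.
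\item If $\w$ is computed from $\x_1,\dots,\x_m$ and independent coins, then
\[
\P\Big(\w\notin\bigcup_jE_j,\ \ \langle\bar\x,\w\rangle>\tfrac14,\ \ \dist(\w,\C)<r\Big)\le\tfrac18 .
\]
\item On any dataset made of the losses $\psi_{\x_j}$ and $\varphi_\C$, replacing every $\varphi_\C$ by $\varphi_{\C_0}$ changes the output law of $\A$ by at most $1/2$ in total variation.
\end{enumerate}
Then $\cE(\A)\ge c\min\{1,\ m\Lambda/(n\epsilon),\ r^q\}$.
\end{lemma}

\begin{proof}
Put $p=\min\{1/2,\ m\Lambda/(8n\epsilon)\}$ and $k=np/m\le\Lambda/(8\epsilon)$. Let $\D$ give probability $p/m$ to each $\psi_{\x_j}$ and probability $1-p$ to $\varphi_\C$. By (i), the minimum risk is $0$ and is attained in $\B$. By Jensen's inequality,
\begin{equation}\label{eq:bad}
\cR(\w)\ge\min\{p/32,\ r^q/8\}\quad\text{on the set}\quad F=\{\w:\langle\bar\x,\w\rangle\le\tfrac14\ \text{ or }\ \dist(\w,\C)\ge r\}.
\end{equation}

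Draw $S\sim\D^n$ using labels in $\{0,1,\dots,m\}$ that are independent of the $\x_j$ and $E_j$. Obtain $S^0$ from $S$ by replacing every $\varphi_\C$ with $\varphi_{\C_0}$. Obtain $S^j$ from $S^0$ by also replacing the $N_j$ copies of $\psi_{\x_j}$ with $\varphi_{\C_0}$. Given the labels, $\A(S^j)$ is computed from $(\x_i)_{i\ne j}$. So \eqref{eq:group} and (ii) give
\[
\P(\A(S^0)\in E_j)\le\delta\,\E\big[e^{N_j\epsilon}+N_je^{(N_j-1)\epsilon}\big]\le\delta(1+k)e^{2k\epsilon}\le(1+k)\delta^{3/4}.
\]
Here we used $N_j\sim\mathrm{Bin}(n,k/n)$ and $e^\epsilon-1\le2\epsilon$. The sum over $j$ is at most $(m+np)\delta^{3/4}\le2n^{-1/2}\le1/8$.

By (iii), $\A(S^0)\in F$ with probability at least $3/4$. By (iv), $\A(S)\in F$ with probability at least $1/4$. The same holds for some fixed value of $(\x_1,\dots,\x_m)$, and \eqref{eq:bad} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
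Let
\[
r=\max\big\{\tau,\ \min\{1,\kappa\}^{\frac1{q+1}}\big\}\le1,\qquad m=\min\Big\{n,\ \Big\lfloor\frac d2\Big\rfloor,\ \Big\lfloor\frac{\sqrt{d/\Lambda}}{24r}\Big\rfloor\Big\}\ge1 .
\]
Take $m$ unit vectors with pairwise inner products $1/2$, and apply a uniformly random orthogonal map to obtain $\x_1,\dots,\x_m$. Let $V$ be their span, $\C=V+\tau\B$ and $\C_0=\R^d$, so that $\varphi_{\C_0}=0$.

We have $\langle\x_j,\bar\x\rangle=(m+1)/(2m)$, so $\u=\bar\x$ satisfies (i). The subspace $V$ is $\tau$-closed for each $\psi_{\x_j}$ and for $\varphi_\C$. Hence $V_\tau(S)+\tau\B\subseteq\C$ for every dataset in (iv). Since $\varphi_\C$ agrees with the zero loss on $\C$, confinement gives (iv).

Let $V^j$ be the span of $(\x_i)_{i\ne j}$, and write $\x_j-\proj_{V^j}\x_j=\beta\nu_j$ with $\|\nu_j\|=1$ and $\beta>0$. The Gram matrix $(\mathbf I+\mathbf 1\mathbf 1^\top)/2$ has inverse $2(\mathbf I-\mathbf 1\mathbf 1^\top/(m+1))$, whose diagonal entries are $\beta^{-2}$. Thus $\beta^2=(m+1)/(2m)\le1$. The vectors $\bar\x$ and $\beta\sum_j\nu_j$ both lie in $V$, and both have inner product $\beta^2$ with every $\x_i$. Therefore
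\begin{equation}\label{eq:identity}
\bar\x=\beta\sum_{j=1}^m\nu_j .
\end{equation}
Put $\theta=2\sqrt{\Lambda/d}$ and
\[
E_j=\{\w:\langle\nu_j,\w\rangle>\theta\,\dist(\w,V^j)\}.
\]
Given $(\x_i)_{i\ne j}$, the vector $\nu_j$ is uniform on the unit sphere of $(V^j)^\perp$, which has dimension at least $d/2$. Lemma \ref{lem:cap} gives (ii).

For (iii), note that $\dist(\w,V^j)^2=\dist(\w,V)^2+\langle\nu_j,\w\rangle^2$ and $\theta^2\le1/2$. So $\w\notin E_j$ implies $\langle\nu_j,\w\rangle\le\sqrt2\,\theta\,\dist(\w,V)$. If this holds for all $j$ and $\dist(\w,\C)<r$, then $\dist(\w,V)<2r$, and \eqref{eq:identity} yields
\[
\langle\bar\x,\w\rangle\le m\cdot\sqrt2\,\theta\cdot2r\le6mr\sqrt{\Lambda/d}\le\tfrac14 .
\]
The event in (iii) is therefore empty. Lemma \ref{lem:trace} now gives
\[
\cE(\A)\ge c\min\Big\{1,\ \frac{d\Lambda}{n\epsilon},\ \frac\kappa r,\ r^q\Big\}\ge c\min\Big\{1,\ \frac{d\Lambda}{n\epsilon},\ \frac\kappa\tau,\ \kappa^{\frac q{q+1}}\Big\}.
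\]
Together with \eqref{eq:stat}, this proves the theorem.
\end{proof}

For symmetric algorithms, $V$ will consist of the vectors that are constant on coordinates where all the $\x_j$ coincide. The coordinates form a chain of classes. An accurate output must increase along the chain, so it separates two consecutive classes. A Tardos code placed between them then traces it.

\begin{proof}[Proof of Theorem \ref{thm:sym}]
\emph{Step 1: the vectors.} Fix integers $g,t\ge1$ with $m=gt\le n$ and $gt^2\le d/(C_1\Lambda^2)$. Take $g$ independent codes $(X^J,\Acc^J)$, $J\in[g]$, from Lemma \ref{lem:tardos} with $\xi=\delta/(d+1)$. Put
\[
\varrho=\lceil3\log(16d)\rceil,\qquad s=\Big\lfloor\frac d{400g}\Big\rfloor,\qquad D=\lceil0.495d\rceil,\qquad r=\frac1{2400g}.
\]
Since $d\le1/\delta$, we have $L\varrho\le Ct^2\Lambda^2$. For $C_1$ large enough, $L\varrho\le d/(800g)\le s$.

We build an $m\times d$ sign matrix whose rows form $g$ groups of $t$. For $0\le J\le g$, the column of \emph{type} $J$ equals $+1$ in groups $1,\dots,J$ and $-1$ in the other groups. The matrix contains:
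\begin{itemize}
\item $D$ columns of type $0$ and $D$ columns of type $g$, called the \emph{end columns};
\item $s$ columns of each type $1,\dots,g-1$;
\item for each $J\in[g]$ and $a\in[L]$, $\varrho$ \emph{copies of position} $(J,a)$. Such a copy equals $+1$ in the groups before $J$, equals $-1$ in the groups after $J$, and equals the $a$-th column of $X^J$ in group $J$.
\end{itemize}
These number at most $0.995d+2\le d$, and we fill the rest with columns of type $0$. If the $a$-th column of $X^J$ is constantly $+1$, its copies have type $J$. If it is constantly $-1$, they have type $J-1$.

Apply a uniformly random permutation $\pi$ to the columns, and let $\x_1,\dots,\x_m$ be the rows divided by $\sqrt d$. Call two coordinates equivalent if their columns are equal. Let $V$ be the space of vectors that are constant on equivalence classes, and set $\C=V\cap\B$ and $\C_0=\B$.

\emph{Step 2: conditions (i) and (iv).} Consider the unit vector that equals $(2D)^{-1/2}$ on the end columns of type $g$, equals $-(2D)^{-1/2}$ on those of type $0$, and vanishes elsewhere. Its inner product with each $\x_j\in V$ is $\sqrt{2D/d}\ge1/2$. Its projection onto $V$ therefore satisfies (i).

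A permutation that maps each class to itself preserves $\varphi_\C$ and every $\psi_{\x_j}$. So $U(S)\subseteq V$ for every dataset in (iv). On $V$ the projections onto $\C$ and $\B$ coincide, so $\varphi_\C$ and $\varphi_\B$ agree there. Symmetry of $\A$ gives (iv).

\emph{Step 3: condition (ii).} For $\w\in\R^d$, $J\in[g]$ and $\lambda\in\R$, define a word $\y^{J,\lambda}(\w)\in\{\pm1\}^L$. Its $a$-th entry is $+1$ exactly when $\w$ exceeds $\lambda$ on more than half of the copies of position $(J,a)$. If $j$ is the $i$-th row of group $J$, let
\[
E_j=\{\w:\ i\in\Acc^J(\y^{J,\lambda}(\w))\text{ for some }\lambda\}.
\]
As $\lambda$ varies we obtain at most $d+1$ words, indexed by the number of coordinates of $\w$ above $\lambda$. If $\w$ is computed without $\x_j$, each word is computed from the other rows of $X^J$, the other codes, $\pi$ and independent coins. Lemma \ref{lem:tardos}(a) gives $\P(\w\in E_j)\le(d+1)\xi=\delta$.

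\emph{Step 4: condition (iii).} Let $Q_J$ be the class of coordinates whose column has type $J$, so $|Q_J|\ge s$. Let $\mu_J$ and $v_J^2$ be the mean and the variance of $\w$ on $Q_J$. Suppose that $\langle\bar\x,\w\rangle>1/4$ and $\dist(\w,\C)<r$. Then $\|\w\|\le2$. At most $d/100$ columns are not end columns, so the part of $\bar\x$ on them has norm at most $1/10$. Hence
\[
\frac14<\langle\bar\x,\proj_V\w\rangle\le\frac D{\sqrt d}(\mu_g-\mu_0)+\frac15,\qquad\text{and so}\qquad\mu_g-\mu_0>\frac1{10\sqrt d}.
\]
On the other hand, $s\sum_Jv_J^2\le\dist(\w,V)^2\le r^2$. By Cauchy--Schwarz,
\[
\sum_{J=1}^g3(v_{J-1}+v_J)\le6r\sqrt{\frac{g+1}s}\le\frac{240gr}{\sqrt d}=\frac1{10\sqrt d}.
\]
Consequently there are $J^*\in[g]$ and $\lambda^*$ with
\[
\mu_{J^*-1}+3v_{J^*-1}<\lambda^*<\mu_{J^*}-3v_{J^*}.
\]
We choose them as functions of $\w$ and the $\x_j$. By Chebyshev's inequality, $\w\le\lambda^*$ on at most $1/9$ of $Q_{J^*}$, and $\w>\lambda^*$ on at most $1/9$ of $Q_{J^*-1}$. Call these coordinates \emph{wrong}.

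Condition on the codes, the $\x_j$ and $\w$. Since $\w$ depends on $\pi$ only through the $\x_j$, the permutation $\pi$ is uniform among those that produce the given $\x_j$. The copies of a constant column of $X^{J^*}$ thus form a uniformly random $\varrho$-subset of $Q_{J^*}$ or of $Q_{J^*-1}$. At least half of them are wrong with probability at most $2^\varrho9^{-\varrho/2}\le1/(16d)$. By a union bound, the word $\y^*=\y^{J^*,\lambda^*}(\w)$ fails to be feasible for $X^{J^*}$ with probability at most $1/16$.

Now fix $J$. Consider the strategy that outputs $\y^*$ if $J^*$ is defined, $J^*=J$ and $\y^*$ is feasible, and otherwise outputs the first row of $X^J$. It is always feasible, and it is computed from $X^J$ and independent randomness. By Lemma \ref{lem:tardos}(b), the probability that $J^*=J$, $\y^*$ is feasible and $\Acc^J(\y^*)=\emptyset$ is at most $\xi$. If $\Acc^{J^*}(\y^*)$ is nonempty, then $\w\in\bigcup_jE_j$. The probability in (iii) is therefore at most $1/16+g\xi\le1/8$.

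\emph{Step 5: the parameters.} Let $\tilde\kappa=\sqrt d/(n\epsilon)\ge1/n$, and take
\[
g=\min\Big\{\Big\lfloor\frac d{C_1\Lambda^2}\Big\rfloor,\ \big\lceil\tilde\kappa^{-\frac2{2q+1}}\big\rceil\Big\}\le n,\qquad t=\min\Big\{\Big\lfloor\frac ng\Big\rfloor,\ \Big\lfloor\sqrt{\frac d{C_1g\Lambda^2}}\Big\rfloor\Big\}.
\]
Then $m\ge c\min\{n,\sqrt{dg}/\Lambda\}$. Lemma \ref{lem:trace} gives $\cE(\A)\ge c\min\{1,\ \tilde\kappa\sqrt g,\ g^{-q}\}$. Substituting the value of $g$ proves the theorem.
\end{proof}

\subsection{Proofs on the Matching Algorithms}

We use a version of SGD that takes $K$ consecutive steps on each sample. This order gives a deterministic sensitivity bound without logarithmic factors. The stability argument follows \cite{LY,BFGT,WLYZ}.

\begin{algorithm}[h]
\caption{SGD with repeated samples}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} losses $f_1,\dots,f_N$, domain $\W\in\{\B,\R^d\}$, starting point $\w_{1,1}\in\W$, parameter $h\le1/12$
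\STATE \textbf{Set:} $K=\lceil(N^{1-\alpha}h^{2\alpha})^{1/(1+\alpha)}\rceil$ and $\eta=h/K$
\FOR{$i=1$ to $N$}
\STATE $\w_{i,k+1}=\proj_\W(\w_{i,k}-\eta\partial f_i(\w_{i,k}))$ for $k=1,\dots,K$, and then $\w_{i+1,1}=\w_{i,K+1}$
\ENDFOR
\STATE \textbf{return:} $\bar\w=\frac1N\sum_{i=1}^N\w_{i,1}$
\end{algorithmic}
\end{algorithm}

If $N\le n$ and $h\le n^{-1/2}$, the number of gradients is $NK\le N+(N/n)\,n^{\frac{2-\alpha}{1+\alpha}}$.

\begin{lemma}\label{lem:sgd}
Algorithm \ref{alg} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For i.i.d.\ losses and every $\u\in\W$,
\[
\E\,\cR(\bar\w)-\cR(\u)\le\frac{\|\u-\w_{1,1}\|^2}{hN}+9h(1+\cR(\u)).
\]
\item Changing one loss moves $\bar\w$ by at most $3Gh$. Here $G=2$ if $\W=\B$, and $G=1+(4hN)^{\alpha/2}$ if $\W=\R^d$ and $\w_{1,1}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $f\in\F_\alpha$ satisfies $\|\partial f(\w)\|^2\le4(1+f(\w))$. Indeed, suppose $z=\|\partial f(\w)\|\ge2$, and move a distance $z/2$ against $\partial f(\w)$. Along the way the subgradient changes by at most $(z/2)^\alpha\le z/2$. So $f$ drops by at least $z^2/4$, while remaining nonnegative. Consequently, each step $\w\mapsto\w^+$ satisfies
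\begin{equation}\label{eq:step}
\|\w^+-\u\|^2\le\|\w-\u\|^2-2\eta(f(\w)-f(\u))+4\eta^2(1+f(\w)).
\end{equation}

(a) Let $A_i=1+f_i(\w_{i,1})$ and $B_i=1+\frac1K\sum_{k=1}^Kf_i(\w_{i,k})$. Summing \eqref{eq:step} and using $\eta\le h$ gives
\[
(1-2h)\sum_iB_i\le\sum_i(1+f_i(\u))+\frac{\|\u-\w_{1,1}\|^2}{2h}.
\]
By convexity,
\[
A_i-B_i\le\|\partial f_i(\w_{i,1})\|\cdot\eta\sum_{k=1}^K\|\partial f_i(\w_{i,k})\|\le2h(A_i+B_i).
\]
Thus $A_i\le\frac{1+2h}{1-2h}B_i$. For $h\le1/12$ we have $\frac{1+2h}{(1-2h)^2}\le1+9h\le2$. Since $\w_{i,1}$ is independent of $f_i$, we have $\E A_i=1+\E\,\cR(\w_{i,1})$. Jensen's inequality gives the claim.

(b) With $\u=0$, inequality \eqref{eq:step} shows that a step increases $\|\w\|^2$ by at most $4\eta$. So in both cases $G$ bounds all the subgradients used. The two runs coincide until the changed loss, and they are at distance at most $2Gh$ after its $K$ steps. By Lemma \ref{lem:nonexp} and the choice of $K$, the later steps add at most $NK\eta^{2/(1-\alpha)}\le h^2$ to the squared distance. Finally, $4G^2h^2+h^2\le9G^2h^2$.
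\end{proof}

Convexity and H\"older continuity give $f(\w+\b)\le f(\w)+\langle\partial f(\w),\b\rangle+\|\b\|^q$. Hence, for $\b\sim\mathcal N(0,\sigma^2\mathbf I_d)$ independent of $\bar\w$,
\begin{equation}\label{eq:noise}
\E\,\cR(\bar\w+\b)\le\E\,\cR(\bar\w)+(\sigma\sqrt d)^q .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\w^*$ minimize $\cR$ over $\B$. Note that $\cR\le3$ on $\B$.

(a) Run Algorithm \ref{alg} on $\B$ from $0$ with $h=1/(n\rho)$, where $\rho=n^{-1/2}+\kappa^{q/(q+1)}$. Add Gaussian noise with $\sigma=12h\sqrt\Lambda/\epsilon$. This is private by Lemma \ref{lem:sgd}(b). It is $0$-confined because projection onto $\B$ only rescales a vector. By Lemma \ref{lem:sgd}(a) and \eqref{eq:noise}, the excess risk is at most $\rho+36h+(12\kappa/\rho)^q\le C\rho$.

(b) Let $h=\min\{n^{-1/2},\tau/(8n\kappa)\}$, $J=\lfloor\log_2n\rfloor$ and $\y_0=0$. In phase $j=1,\dots,J$, run Algorithm \ref{alg} on $\B$ from $\y_{j-1}$, with $n_j=\lfloor n2^{-j}\rfloor$ fresh samples and parameter $h_j=4^{-j}h$. Call the result $\bar\w_j$, and set $\y_j=\proj_\B(\bar\w_j+\b_j)$, where $\b_j$ is Gaussian with $\sigma_j=12h_j\sqrt\Lambda/\epsilon$. Output $\y_J$. Each sample enters only one phase, so the algorithm is private.

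We have $(\E\|\b_j\|^2)^{1/2}=12hn\kappa\,4^{-j}\le\frac32\tau\,4^{-j}$. By Markov's inequality, $\sum_j\|\b_j\|\le\tau$ with probability at least $1/2$. On this event every query is within distance $\tau$ of the span of the earlier gradients. So the algorithm is $\tau$-confined.

Apply Lemma \ref{lem:sgd}(a) in phase $j$ with $\u=\bar\w_{j-1}$, where $\bar\w_0=\w^*$. We have $\E\|\bar\w_{j-1}-\y_{j-1}\|^2\le C16^{-j}$ and $h_jn_j\ge hn8^{-j}/2$. Telescoping gives
\[
\E\,\cR(\y_J)-\cR(\w^*)\le\sum_{j=1}^J\Big(\frac{C2^{-j}}{hn}+36h_j\Big)+2\E\|\b_J\|\le C\Big(\frac1{\sqrt n}+\frac\kappa\tau\Big).
\]

(c) Here \emph{closed} means $0$-closed. Let $N=\lfloor n/2\rfloor$. For $I\subseteq[N]$, let $W_I$ be the smallest subspace that is closed for all $f_i$ with $i\in I$, and let $\V=\{W_I:I\subseteq[N]\}$. Let $z(W)$ be the number of $i\le N$ such that $W$ is not closed for $f_i$. Draw $\widehat W\in\V$ with probability proportional to
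\[
\omega(W)=\exp\big(-\epsilon z(W)/2-\lambda\dim W\big),\qquad\lambda=\log(12n/\delta)\le C\Lambda .
\]
Then run the algorithm of (b) with $\tau=1$ inside $\widehat W$, on the restrictions of the remaining losses. The whole procedure depends only on the values and subgradients on $V_0(S)$, so it is $0$-confined.

\emph{Counting.} Let $W'$ be a subspace, and let $W=W_I\supsetneq W'$ have dimension $\dim W'+k$. Start with $I'=\emptyset$. While the smallest subspace containing $W'$ and closed for the indices in $I'$ is not closed for some $i\in I$, add $i$ to $I'$. Each addition raises the dimension, and the process ends at $W$. So $W$ is determined by $W'$ and at most $k$ indices, and there are at most $n^k$ such subspaces. Hence
\begin{equation}\label{eq:count}
\sum_{W\in\V:\ W\supsetneq W'}e^{-\lambda(\dim W-\dim W')}\le\sum_{k\ge1}(ne^{-\lambda})^k\le\frac\delta{11}.
\end{equation}

\emph{Privacy.} Suppose that the $i$-th loss is changed, where $i\le N$. The family $\V'=\{W_I:i\notin I\}$ is common to both datasets. Let $W\in\V\setminus\V'$, and let $I$ be the set of all indices for which $W$ is closed. Then $W=W_I$. The subspace $W'=W_{I\setminus\{i\}}\in\V'$ satisfies $W'\subsetneq W$ and $z(W')\le z(W)+1$. By \eqref{eq:count}, the total weight of $\V\setminus\V'$ is at most $e^{1/2}\delta/11$ times that of $\V'$.

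On either dataset, the law of $\widehat W$ is thus within total variation distance $\delta/6$ of its conditional law on $\V'$. The two conditional laws differ by a factor of at most $e^\epsilon$, because $z$ changes by at most $1$. As $(1+e)\delta/6\le\delta$, the choice of $\widehat W$ is $(\epsilon,\delta)$-DP. The second stage is private and uses different samples, so the whole algorithm is private.

\emph{Utility.} We have $\omega(W_{[N]})\ge e^{-\lambda d}$. By \eqref{eq:count} with $W'=\{0\}$, it follows that $\E\,e^{\epsilon z(\widehat W)/2}\le2e^{\lambda d}$. Hence $\E\,z(\widehat W)\le Cd\Lambda/\epsilon$. Let $f\sim\D$ be a fresh loss. Exchanging $f$ with $f_i$, using privacy and averaging over $i\le N$ gives
\[
\P(\widehat W\text{ is not closed for }f)\le e^\epsilon\,\frac{\E\,z(\widehat W)}N+\delta\le\frac{Cd\Lambda}{n\epsilon}.
\]
Let $\u=\proj_{\widehat W}\w^*$. If $\widehat W$ is closed for $f$, then $\partial f(\u)\perp\w^*-\u$, so $f(\u)\le f(\w^*)$. In every case $f(\u)\le f(\w^*)+2$. Restricting to $\widehat W\cap\B$ therefore costs at most $Cd\Lambda/(n\epsilon)$ in expectation. The second stage adds $C(n^{-1/2}+\kappa)$, and $\kappa\le d\Lambda/(n\epsilon)$.
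\end{proof}

\subsection{Proofs on the Unbounded Domain}

\begin{proof}[Proof of Theorem \ref{thm:unb}]
(a) Let $B=(64\rho)^{-1/2}\ge256$ and $p=256B^{-q}\le1$. Consider the losses
\[
f^0(\w)=\frac1q\Big(1-\frac{\w(1)}B\Big)_+^q,\qquad f^1(\w)=\frac1q\big(\w(1)\big)_+^q
\]
in $\F_\alpha$. Let $S^0$ consist of $n$ copies of $f^0$. Obtain $S^1$ by replacing each entry with $f^1$, independently with probability $p$. Run $\A$ on both datasets with the same coins and the same noise, and call the outputs $\w^0$ and $\w^1$.

Comparing with the point $\u=(B,0,\dots,0)$ gives $\E f^0(\w^0)\le\rho B^2=1/64$. Hence $\P(\w^0(1)\le B/2)\le1/8$. Comparing with $\u=0$ gives $p\,\E f^1(\w^1)\le1/q+\rho\le2/q$. Hence $\P(\w^1(1)\ge B/4)\le32/(pB^q)=1/8$. Also, more than $8np$ entries are replaced with probability at most $1/8$, and stability fails with probability at most $1/4$.

With positive probability none of these four events occurs, and then
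\[
B/4\le\|\w^0-\w^1\|\le8np\,\Delta .
\]
Thus $\Delta\ge B^{2+\alpha}/(8192n)$, which is the claim.

(b) Let $\rho=\cE_\infty(\A)$. The term $n^{-1/2}$ follows from \eqref{eq:stat}, and we may assume $\rho\le2^{-22}$. Let $\D$ be the point mass at $\varphi=\varphi_{\{0\}}$. This loss is convex and even, so $\E\,\varphi(\w+\b)\ge\E\,\varphi(\b)$ for every $\w$. Together with (a), this gives
\[
\rho\ge c(\sigma\sqrt d)^q\ge c(n\kappa\Delta)^q\ge c\,\kappa^q\rho^{-q(q+1)/2}.
\]
Therefore $\rho\ge c\,\kappa^{2q/(2+q+q^2)}$, which is the stated power.

For the upper bound, output $0$ if $\kappa>1$. Otherwise let $\rho=n^{-1/2}+\kappa^{2q/(2+q+q^2)}\le2$, and run Algorithm \ref{alg} on $\R^d$ from $0$ with $h=1/(n\rho)$. By Lemma \ref{lem:sgd}(b), it is $\Delta$-stable with probability one for some $\Delta\le Cn^{-1}\rho^{-(q+1)/2}$. Add Gaussian noise with $\sigma=2\Delta\sqrt\Lambda/\epsilon$. Since $\cR(0)\le1$, it suffices to consider comparators with $\cR(\u)\le1$. Lemma \ref{lem:sgd}(a) and \eqref{eq:noise} bound the excess risk over $\u$ by
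\[
\rho\|\u\|^2+18h+C\kappa^q\rho^{-q(q+1)/2}\le C\rho\max\{1,\|\u\|^2\}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}\label{sec:conc}

We determined the minimax excess risk of private algorithms that use H\"older smooth convex losses only near the span of their gradients. In high dimension, Gaussian output perturbation is optimal among the algorithms that stay in the span, with exponent $\frac{1+\alpha}{2+\alpha}$. The optimal private rate requires queries at a constant distance from it. A polynomial gap remains for all optimizers that are symmetric in the coordinates. On an unbounded domain, we found the exact rate of noise calibrated to the global sensitivity.

Two questions remain open. For symmetric algorithms, the optimal exponent lies between $\frac{1+\alpha}{2+\alpha}$ and $\frac{2+2\alpha}{3+2\alpha}$, and we do not know its value. We also do not know whether the rate in Theorem \ref{thm:upper}(c) can be attained with polynomially many queries. Our hard instances use a penalty of high rank, so the lower bounds concern the class $\F_\alpha$ and make no claim about generalized linear models.

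\end{document}
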